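\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf\emph{A Counting Proof of the Regret Bounds for\\ Quantum Safe-Set Bayesian Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Safe-Set Bayesian Optimization (Q-Safe BO) was proposed by \citet{liu} to choose safe actuator forces in fuselage assembly from a limited number of noisy queries. Its main guarantee is a regret bound that, under regularity conditions, is polylogarithmic in the query budget $T$. The existing proof combines (1) a weighted information-gain theorem, obtained from the spectral theory of the kernel, with (2) an Upper Confidence Bound (UCB) argument. We show that two elementary counts suffice. The number of stages is bounded by expanding one finite determinant in two ways, and the number of queries per stage is bounded directly by the theorem's floor on the posterior standard deviation. Multiplying the counts proves the theorem without Mercer eigenvalues and without examining the acquisition function. A short UCB step also recovers the finer finite-budget inequality of the original analysis, under both noise models. Finally, we show that the floor is a severe assumption which cannot be removed from the hypotheses.
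\end{abstract}

\section{Introduction}\label{sec:intro}
Two composite fuselage sections rarely match exactly when they are brought together. Actuators can deform one section to close the gap, but each trial of a force setting is costly, its outcome is noisy, and a poor setting can damage the material. The Q-Safe BO algorithm of \citet{liu} addresses this problem by searching inside an estimated safe set and measuring each selected setting with Quantum Monte Carlo (QMC) estimation. For the squared-exponential (SE) kernel in dimension $d$, their main theorem bounds the cumulative regret by $\mathcal O((\log T)^{3(d+1)/2}\log\log T)$. Their second theorem treats noise with bounded variance.

The existing argument has two layers. First, the number of stages and the confidence width are controlled by the weighted information-gain theorem of \citet{dai}. That theorem adapts a projection argument of \citet{vakilib}, which requires estimates for the Mercer eigenvalues and eigenfunctions of the kernel. Second, the regret of each stage is divided into a confidence term and a boundary-exploration term, and the two are summed separately. Most of the difficulty lies in the first layer, which is imported by citation.

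Our contributions are the following:
\begin{itemize}
\item We replace the first layer by a direct count of the stages (Lemma~\ref{lem:stages}). It uses a Schur complement, the rank-one determinant formula, and the exponential series.
\item We show that the second layer is unnecessary for the stated rates, since the hypotheses already limit the total number of queries. We also prove the explicit inequality behind the original rates, so no dependence on any parameter is lost (Theorems~\ref{thm:one} and~\ref{thm:two}).
\item We examine two hypotheses of the theorems, the confidence event and the floor on the posterior standard deviation (Propositions~\ref{prop:conf} and~\ref{prop:floor}). These results are not used in the proofs of the theorems.
\end{itemize}

Sec.~\ref{sec:related} describes the earlier analyses, Sec.~\ref{sec:main} gives the setting and the results, and Sec.~\ref{sec:conclusion} concludes. The whole proof of the main theorem is Appendix~\ref{app:one}. Throughout, a \emph{stage} is the selection and evaluation of one point, and a \emph{query} is one call to the quantum oracle or its inverse. Regret is charged per query.

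\section{Related Work}\label{sec:related}
Two lines of research bear on our proof: (i) regret analysis with quantum oracles, and (ii) bounds on the information gain of a kernel.

\subsection{Regret Analysis with Quantum Oracles}
\citet{wan} introduced staged, weighted regression for quantum linear bandits. They matched the QMC precision to the current uncertainty, so that a determinant doubles at every stage. \citet{dai} carried this idea to kernels, and \citet{hikima} gave kernel regret bounds in terms of Mercer eigenvalue decay. The closest work to ours is \citet{liu}, who added a safe set, a boundary-exploration term, and a precision constant $c$ to the algorithm of \citet{dai}. More recently, \citet{zhang} obtained polylogarithmic regret under unknown linear constraints with a different algorithm. We keep the determinant-growth idea of \citet{wan} and change the way the determinant is bounded from above.

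\subsection{Information Gain of the SE Kernel}
The order $(\log T)^{d+1}$ for the information gain is not new. \citet{seeger} bounded an expected log-determinant by a sum with one logarithm per Mercer eigenvalue, and \citet{srinivas} passed to arbitrary designs by submodularity and discretization. The projection argument of \citet{vakilib} assumes uniformly bounded eigenfunctions, an assumption that \citet{janz} report as unverified for the SE kernel. Rates that are sharper by powers of $\log\log T$ appear in \citet{iwazaki} and \citet{janz}. The latter avoid eigenfunctions: they build a low-rank-plus-residual majorant from Chebyshev expansions on Bernstein ellipses, bound the effective dimension, and integrate over the regularization scale.

We need only the coarser order, but with unequal weights. Our Eq.~\eqref{eq:features} is a Hadamard-type inequality with the same shape as the bound of \citet{seeger}, valid for every design and every feature expansion. We apply it to the Taylor features of the SE kernel, which are described by \citet{cotter} and were used in online learning by \citet{jezequel}. No integral operator or complex analysis is then required.

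\section{Regret of Quantum Safe-Set Bayesian Optimization}\label{sec:main}
\subsection{Problem Definition and Formulation}
We use the setting of Appendix B of \citet{liu}. The objective $f$ is defined on a compact set $\mathcal X\subset\{x\in\mathbb R^d:\|x\|\le\rho\}$. The kernel is either the SE kernel $k(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$ or the linear kernel $k(x,x')=x^\top x'$. Write
\[
\kappa^2=\max_{x\in\mathcal X}k(x,x),\qquad
\Delta=\sup_{\mathcal X}f-\inf_{\mathcal X}f,\qquad
\Lambda_T=\begin{cases}(\log T)^{d+1}&\text{(SE kernel)},\\ d\log T&\text{(linear kernel)}.\end{cases}
\]
Stage $s$ selects a point $x_s$ and obtains an estimate $\hat y_s$ of $f(x_s)$ with target precision $\epsilon_s$. For a regularization parameter $\lambda>0$, let
\[
\Sigma_s=[k(x_i,x_j)]_{i,j\le s}+\lambda\operatorname{diag}(\epsilon_1^2,\dots,\epsilon_s^2),
\qquad k_s(x)=(k(x,x_i))_{i\le s}.
\]
The weighted Gaussian Process posterior is
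\begin{equation}\label{eq:posterior}
\mu_{f,s}(x)=k_s(x)^\top\Sigma_s^{-1}\hat y_{1:s},\qquad
\sigma_{f,s}^2(x)=k(x,x)-k_s(x)^\top\Sigma_s^{-1}k_s(x),
\end{equation}
with $\mu_{f,0}=0$ and $\sigma_{f,0}^2(x)=k(x,x)$. By the Woodbury identity, this variance equals the expression $\lambda\phi(x)^\top V_s^{-1}\phi(x)$ of \citet{liu}, where $\phi$ is a feature map of $k$ and $V_s=\lambda I+\sum_{i\le s}\epsilon_i^{-2}\phi(x_i)\phi(x_i)^\top$. Twice the weighted information gain is
\[
\Gamma_s=\log\det(I+G_s),\qquad G_s=\Bigl[\frac{k(x_i,x_j)}{\lambda\epsilon_i\epsilon_j}\Bigr]_{i,j\le s}.
\]

\subsection{Quantum Mean Estimation}
The cost of a stage comes from the following result. Put $h(u)=(\log_2u)^{3/2}\log_2\log_2u$, which is positive and increasing for $u>2$.

\begin{lemma}[\citealp{montanaro}, in the form stated by \citealp{wan}]\label{lem:qmc}
There are constants $C_1,C_2>1$ for which the following holds. Given a quantum oracle for a random variable $y$ and its inverse, QMC estimates $\mathbb E[y]$ to within $\epsilon$, with failure probability at most $\delta'$, from at most $(C_1/\epsilon)\log(1/\delta')$ queries if $y\in[0,1]$. If $\operatorname{Var}(y)\le\sigma^2$ and $\epsilon<4\sigma$, it does so from at most $(C_2\sigma/\epsilon)h(8\sigma/\epsilon)\log(1/\delta')$ queries.
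\end{lemma}

Fix $\delta\in(0,1)$. As in \citet{liu}, rounding is ignored and stage $s$ is charged
\begin{equation}\label{eq:cost}
N_s=\frac{C_1L}{\epsilon_s}\quad\text{(bounded noise)},\qquad
N_s=\frac{C_2\sigma L}{\epsilon_s}\,h\Bigl(\frac{8\sigma}{\epsilon_s}\Bigr)\quad\text{(bounded variance)},
\end{equation}
where $L=\log(2\bar m/\delta)$. Here $\bar m\ge2$ is a preset upper bound on the number of stages, of order $\Lambda_T/\log(1+c^{-2})$, with $c$ as in Eq.~\eqref{eq:rule} below. Lemma~\ref{lem:stages} supplies such a bound using only $L\ge1$, so this choice is not circular. The proofs of the theorems use the charges in Eq.~\eqref{eq:cost} and nothing else about QMC.

\subsection{Safe BO Loop and Regret Bounds}
A surrogate for the safety function, with mean $\mu_{g,s-1}$ and standard deviation $\sigma_{g,s-1}$, defines the nominal safe set and the boundary-exploration term
\[
\widehat S_s=\{x\in\mathcal X:\mu_{g,s-1}(x)\ge\beta_s^{(\mathrm{con})}\sigma_{g,s-1}(x)\},\qquad
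z_s(x)=\Bigl|\frac{\mu_{g,s-1}(x)}{\sigma_{g,s-1}(x)}\Bigr|.
\]
Let $U_s=\mu_{f,s-1}+\beta_s\sigma_{f,s-1}$ and $\eta_s=1/(s+1)$, and fix $c\in(0,1]$. Stage $s$ uses
\begin{equation}\label{eq:rule}
x_s\in\argmax_{x\in\widehat S_s}\bigl\{(1-\eta_s)U_s(x)-\eta_sz_s(x)\bigr\},\qquad
\epsilon_s=\frac{c\,\sigma_{f,s-1}(x_s)}{\sqrt\lambda}\le\epsilon_{\max}.
\end{equation}
The run stops when the next stage would take the total charge above $T$. If $m$ stages are completed, the nominal-set cumulative regret is
\[
\widetilde R_T=\sum_{s=1}^mN_s\bigl(f(x_s^\dagger)-f(x_s)\bigr),\qquad x_s^\dagger\in\argmax_{x\in\widehat S_s}f(x).
\]
\citet{liu} assume that these maximizers exist, that the inequality in Eq.~\eqref{eq:rule} holds, and that the following conditions are met.
\begin{itemize}
\item[(C1)] The widths $\beta_s$ are nondecreasing, and $\beta_m=B+\sqrt{\Gamma_{m-1}+2+2\log(2/\delta)}$ for a constant $B$. The event $\mathcal E_f$ that $|f-\mu_{f,s-1}|\le\beta_s\sigma_{f,s-1}$ on $\mathcal X$ at every stage has probability at least $1-\delta$.
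\item[(C2)] There is a constant $M_z$ with $z_s\le M_z$ on $\widehat S_s$ at every stage.
\item[(C3)] There is a floor $\sigma_{\min}>0$ with $\sigma_{f,s-1}(x_s)\ge\sigma_{\min}$ for all $s\le m$.
\end{itemize}
They also list the orders of $m$ and $\beta_m$ as a condition, which they justify through \citet{dai}. We prove these orders instead. As in their statements, $\mathcal O(\cdot)$ refers to large $T$, and its constants may depend on $B,\lambda,\delta,M_z,\sigma_{\min},\rho$, and, for the SE kernel, on $\ell$ and $d$. Let $H_m=\sum_{s\le m}1/s$.

\begin{theorem}[Regret under bounded noise]\label{thm:one}
Let $Q=C_1\sqrt\lambda\,L/c$. Every run that satisfies \textup{(C3)} has
\begin{equation}\label{eq:count}
\widetilde R_T\le\frac{\Delta\,Q\,m}{\sigma_{\min}}.
\end{equation}
Under \textup{(C1)--(C3)}, on the event $\mathcal E_f$, we also have
\begin{equation}\label{eq:fine}
\widetilde R_T\le2Q\,m\beta_m+\frac{Q\,M_zH_m}{\sigma_{\min}},
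\end{equation}
and either of the two inequalities implies
\begin{equation}\label{eq:rate}
\widetilde R_T=\mathcal O\Bigl(\frac{\Lambda_T^{3/2}\log\Lambda_T}{c\log(1+c^{-2})}\Bigr)+\mathcal O\Bigl(\frac{(\log\Lambda_T)^2}{c}\Bigr).
\end{equation}
\end{theorem}

For the SE kernel, Eq.~\eqref{eq:rate} is Theorem 1 of \citet{liu}. The shortest route to it is Eq.~\eqref{eq:count}. Since responses in $[0,1]$ give $\Delta\le1$, that route even replaces $\Lambda_T^{3/2}$ by $\Lambda_T$. Eq.~\eqref{eq:fine} is the explicit inequality reached in the original proof, with its second term halved. We include it because it keeps $M_z$ and $\sigma_{\min}$ out of the first term of Eq.~\eqref{eq:rate}. Appendix~\ref{app:one} contains the proof. The second noise model changes only the value of $Q$.

\begin{theorem}[Regret under bounded variance]\label{thm:two}
Let the noise variance be at most $\sigma^2$, let $\epsilon_{\max}<4\sigma$, and let $T$ be large enough that $8\sigma T>2$ and $\sigma h(8\sigma T)\ge1$. Under \textup{(C1)--(C3)}, with probability at least $1-\delta$, Eqs.~\eqref{eq:count} and~\eqref{eq:fine} hold with $Q=C_2\sigma h(8\sigma T)\sqrt\lambda\,L/c$, and
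\[
\widetilde R_T=\mathcal O\Bigl(\frac{\sigma h(\sigma T)\,\Lambda_T^{3/2}\log\Lambda_T}{c\log(1+c^{-2})}\Bigr)+\mathcal O\Bigl(\frac{\sigma h(\sigma T)(\log\Lambda_T)^2}{c}\Bigr).
\]
\end{theorem}

The two values of $\Lambda_T$ give the SE and linear cases of Theorem 2 of \citet{liu}. Appendix~\ref{app:two} contains the proof.

\subsection{Discussion}
First, the counting bound succeeds because (C3) is very strong. It allows at most $Qm/\sigma_{\min}$ queries in total. For the SE kernel with bounded noise, however, the algorithm always spends a fixed fraction of a large budget (Proposition~\ref{prop:floor}). A floor independent of $T$ can therefore hold only for a bounded range of budgets. This limitation belongs to the theorem itself, whichever proof is used, and for large $T$ one should read the explicit Eq.~\eqref{eq:fine} in place of Eq.~\eqref{eq:rate}. Our stage count does not use (C3).

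Second, the use of (C3) is unavoidable. Proposition~\ref{prop:floor} gives an example that meets (C1) and (C2) and has regret $\Omega(T/\log^4T)$. The cause is the slow decay of $\eta_s$. If the algorithm is changed so that $0\le\eta_s\le1/(T+1)$, then Eq.~\eqref{eq:general} gives $\widetilde R_T\le2Qm\beta_m+M_z$ on $\mathcal E_f$ with no floor.

Third, the proofs also cover the capped precision $\epsilon_s=\min\{c\,\sigma_{f,s-1}(x_s)/\sqrt\lambda,\epsilon_{\max}\}$ in Algorithm 1 of \citet{liu}. The equality in Lemma~\ref{lem:stages} becomes $m\log(1+c^{-2})\le\Gamma_m$, and the factor $\sqrt\lambda/c$ in $Q$ becomes $\max\{\sqrt\lambda/c,\kappa/\epsilon_{\max}\}$.

\section{Conclusion}\label{sec:conclusion}
The regret rates of Q-Safe BO follow by multiplying three quantities: the number of stages, the number of queries per stage, and the range of the objective. Only the first needs an argument, and a determinant expanded by stages and by Taylor features provides it. The proof also shows how much of the guarantee rests on the posterior floor. A natural next step is to find a mixing schedule that needs no floor and still explores the safety boundary effectively.

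\appendix
\section{Proof of Theorem 1}\label{app:one}
\noindent\textbf{Notation.} For $\alpha\in\{0,1,2,\dots\}^d$, write $|\alpha|=\sum_j\alpha_j$ and $\alpha!=\prod_j\alpha_j!$, and let $x^\alpha$ be the corresponding monomial. We take $m\ge1$, since otherwise the regret is zero.

\begin{lemma}[Stage count]\label{lem:stages}
If $\sum_{s\le m}1/(\lambda\epsilon_s^2)\le W$, then, with $n=\lceil\log_2(1+We^{\rho^2/\ell^2})\rceil$,
\[
m\log(1+c^{-2})=\Gamma_m\le
\begin{cases}n^{d+1}+1&\text{for the SE kernel},\\ d\log(1+\rho^2W)&\text{for the linear kernel}.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{Expansion by stages.} By Eqs.~\eqref{eq:posterior} and~\eqref{eq:rule}, the Schur complement of $\Sigma_{s-1}$ in $\Sigma_s$ is $\lambda\epsilon_s^2+\sigma_{f,s-1}^2(x_s)=\lambda\epsilon_s^2(1+c^{-2})$. Hence
\[
\det(I+G_m)=\frac{\det\Sigma_m}{\prod_{s\le m}\lambda\epsilon_s^2}=(1+c^{-2})^m.
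\]

\emph{Expansion by features.} Suppose $k(x,x')=\sum_\alpha\phi_\alpha(x)\phi_\alpha(x')$. Then $G_m=\sum_\alpha u_\alpha u_\alpha^\top$, where $u_\alpha\in\mathbb R^m$ has entries $\phi_\alpha(x_s)/(\sqrt\lambda\,\epsilon_s)$. Adding $uu^\top$ to a matrix $P\succeq I$ multiplies its determinant by $1+u^\top P^{-1}u\le1+\|u\|^2$. Adding the terms to $I$ one at a time, and using continuity of the determinant, we get
\begin{equation}\label{eq:features}
\Gamma_m\le\sum_\alpha\log(1+\|u_\alpha\|^2).
\end{equation}

For the linear kernel, the features are the $d$ coordinates, and each has $\|u_\alpha\|^2\le\rho^2W$.

For the SE kernel, rescale so that $\ell=1$. The series for $e^{x^\top x'}$ gives the features $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$, and the same series gives $\sum_\alpha2^{|\alpha|}\phi_\alpha(x)^2=e^{\|x\|^2}$. Therefore
\[
\sum_\alpha2^{|\alpha|}\|u_\alpha\|^2\le We^{\rho^2}\le2^n-1.
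\]
At most $n^d$ indices have $|\alpha|<n$, and each contributes at most $\log2^n\le n$ to Eq.~\eqref{eq:features}. The remaining indices together contribute at most $\sum_{|\alpha|\ge n}\|u_\alpha\|^2\le2^{-n}(2^n-1)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Eqs.~\eqref{eq:cost} and~\eqref{eq:rule}, every completed stage satisfies
\begin{equation}\label{eq:sandwich}
\frac{a}{\epsilon_s}\le N_s\le\frac{Q}{\sigma_{f,s-1}(x_s)}
\end{equation}
with $a=1$. The left inequality gives $\sum_s\epsilon_s^{-2}\le(\sum_sN_s/a)^2\le T^2/a^2$. Lemma~\ref{lem:stages} with $W=T^2/(\lambda a^2)$ then gives $\Gamma_{m-1}\le\Gamma_m=\mathcal O(\Lambda_T)$, so
\begin{equation}\label{eq:orders}
m=\mathcal O\Bigl(\frac{\Lambda_T}{\log(1+c^{-2})}\Bigr),\qquad
\beta_m=\mathcal O(\Lambda_T^{1/2}),\qquad
L,\ H_m=\mathcal O(\log\Lambda_T).
\end{equation}

\emph{The counting bound.} By Eq.~\eqref{eq:sandwich} and (C3), each of the $m$ stages uses at most $Q/\sigma_{\min}$ queries, and each query has regret at most $\Delta$. This is Eq.~\eqref{eq:count}. On $\mathcal E_f$, the case $s=1$ gives $|f|\le\kappa\beta_1$, so $\Delta\le2\kappa\beta_m$. Substituting Eq.~\eqref{eq:orders} bounds $\widetilde R_T$ by the first term of Eq.~\eqref{eq:rate}, which proves the rate.

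\emph{The finer inequality.} Here we use the standard UCB comparison \citep{srinivas}, as \citet{liu} do. Put $\theta_s=\eta_s/(1-\eta_s)$. The point $x_s$ maximizes $U_s-\theta_sz_s$ on $\widehat S_s$, where $0\le z_s\le M_z$. Thus, on $\mathcal E_f$,
\[
f(x_s^\dagger)\le U_s(x_s^\dagger)\le U_s(x_s)+\theta_sM_z\le f(x_s)+2\beta_m\sigma_{f,s-1}(x_s)+\theta_sM_z.
\]
Multiplying by $N_s$, applying Eq.~\eqref{eq:sandwich}, and summing yields
\begin{equation}\label{eq:general}
\widetilde R_T\le2Q\,m\beta_m+M_z\sum_{s\le m}\theta_sN_s.
\end{equation}
Since $\theta_s=1/s$ and $N_s\le Q/\sigma_{\min}$, Eq.~\eqref{eq:fine} follows. By Eq.~\eqref{eq:orders}, its two terms are bounded by the two terms of Eq.~\eqref{eq:rate}.
\end{proof}

If the orders of $\bar m$ and $\beta_m$ are assumed, as in the appendix of \citet{liu}, then only the right inequality of Eq.~\eqref{eq:sandwich} is used, so $N_s$ may also be smaller than the charge in Eq.~\eqref{eq:cost}.

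\section{Proof of Theorem 2}\label{app:two}
\begin{proof}
It suffices to verify Eq.~\eqref{eq:sandwich} with a constant $a>0$ and the new $Q$. Since $h$ is increasing and $C_2L\ge1$, the left inequality holds with $a=\sigma h(8\sigma/\epsilon_{\max})$, which is positive because $\epsilon_{\max}<4\sigma$. A stage with $1/\epsilon_s>T$ would cost $N_s>T\sigma h(8\sigma T)\ge T$ and could not be completed. Hence $h(8\sigma/\epsilon_s)\le h(8\sigma T)$ for all $s\le m$, which gives the right inequality.

The proof of Theorem~\ref{thm:one} now applies on $\mathcal E_f$, an event of probability at least $1-\delta$. The new $Q$ multiplies each bound by $(C_2/C_1)\sigma h(8\sigma T)=\mathcal O(\sigma h(\sigma T))$.
\end{proof}

The size condition on $T$ serves only to ensure $1/\epsilon_s\le T$, which the original proof uses implicitly.

\section{Additional Results on the Hypotheses}\label{app:extra}
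Like the original theorems, ours take the confidence event as a hypothesis. The next result shows how it can be met. It treats the QMC errors deterministically, as in \citet{wan} and \citet{hikima}, and uses a known decomposition of the posterior variance \citep{vakilia}. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space of $k$.

\begin{proposition}[Confidence event]\label{prop:conf}
If $\|f\|_k\le B$, then with probability at least $1-\delta$,
\[
|f(x)-\mu_{f,s}(x)|\le\sqrt{B^2+s/\lambda}\;\sigma_{f,s}(x)\qquad\text{for all }x\in\mathcal X,\ 0\le s\le m.
\]
\end{proposition}

\begin{proof}
Given the past, each QMC call fails with probability at most $\delta/(2\bar m)$ by Lemma~\ref{lem:qmc}, and there are at most $\bar m$ calls. So with probability at least $1-\delta$, we have $|\hat y_i-f(x_i)|\le\epsilon_i$ for all $i\le m$. Let $b=\Sigma_s^{-1}k_s(x)$ and $\psi=k(x,\cdot)-\sum_{i\le s}b_ik(x_i,\cdot)$. Direct expansion gives
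\[
f(x)-\mu_{f,s}(x)=\langle f,\psi\rangle_k+\sum_{i\le s}b_i\bigl(f(x_i)-\hat y_i\bigr),\qquad
\sigma_{f,s}^2(x)=\|\psi\|_k^2+\lambda\sum_{i\le s}b_i^2\epsilon_i^2.
\]
The error is thus at most $B\|\psi\|_k+\sum_i|b_i|\epsilon_i$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

When $\lambda\log(1+c^{-2})\ge1$, we have $s/\lambda\le\Gamma_s$, so (C1) holds for the widths $\beta_s=B+\sqrt{\Gamma_{s-1}+2+2\log(2/\delta)}$. For any $\lambda$, the widths $\beta_s=\sqrt{B^2+(s-1)/\lambda}$ are valid and satisfy Eq.~\eqref{eq:orders}, so they give the same rates.

\begin{proposition}[Role of the floor]\label{prop:floor}
Consider the SE kernel with bounded noise, and let $q=\sum_{s\le m}N_s$.
\begin{itemize}
\item[\textup{(a)}] Every run has $q\ge c(T-Q)/(1+c)$. Hence \textup{(C3)} forces $\sigma_{\min}\le(1+c)Qm/(c(T-Q))$ when $T>Q$.
\item[\textup{(b)}] Let $\mathcal X=[0,1]$, $\ell=B=1$, $\epsilon_{\max}\ge c/\sqrt\lambda$, and $f(x)=k(0,x)=e^{-x^2/2}$. Hold the safety surrogate fixed at $\mu_{g,s}(x)=2-x$ and $\sigma_{g,s}=\beta_s^{(\mathrm{con})}=1$, so that \textup{(C2)} holds with $M_z=2$. Under \textup{(C1)}, on $\mathcal E_f$, we have $\widetilde R_T=\Omega(T/\log^4T)$.
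\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $\|\phi(x)\|=1$, we have $\sigma_{f,m}^2(x)\ge\lambda/\|V_m\|\ge\lambda/(\lambda+\sum_{s\le m}\epsilon_s^{-2})$. Therefore $1/\epsilon_{m+1}\le(\sqrt\lambda+\sum_{s\le m}1/\epsilon_s)/c$, that is, $N_{m+1}\le Q+q/c$. The stopping rule gives $T<q+N_{m+1}$, which proves the bound on $q$. The bound on $\sigma_{\min}$ follows from $q\le Qm/\sigma_{\min}$.

(b) Here $\widehat S_s=\mathcal X$, $f(x_s^\dagger)=1$, and $x_s$ maximizes $U_s(x)+x/s$. Put $w_s=2\beta_m\sigma_{f,s-1}(x_s)$. Comparing $x_s$ with the point $1/s$ on $\mathcal E_f$,
\[
1+w_s+\frac{x_s}{s}\ge U_s(x_s)+\frac{x_s}{s}\ge f\Bigl(\frac1s\Bigr)+\frac1{s^2}\ge1+\frac1{2s^2}.
\]
It follows that $x_s^2\ge x_s/s-1/(4s^2)\ge1/(4s^2)-w_s$. Since $1-f(x)\ge x^2/4$ on $[0,1]$, Eq.~\eqref{eq:sandwich} gives
\[
\widetilde R_T\ge\frac{q}{16m^2}-\frac{Q\,m\beta_m}{2}.
\]
By part (a), $q=\Omega(T)$. By Eq.~\eqref{eq:orders}, which does not use (C3), $m=\mathcal O(\log^2T)$ and $Qm\beta_m$ is polylogarithmic in $T$.
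\end{proof}

Part (b) shows that (C1) and (C2) alone do not imply Eq.~\eqref{eq:rate}. It makes no claim about any particular rule for updating the safety surrogate.

\begin{thebibliography}{99}
\bibitem[Cotter et al.(2011)]{cotter}
Cotter, A., J. Keshet, and N. Srebro (2011). Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

\bibitem[Dai et al.(2023)]{dai}
Dai, Z., G. K. R. Lau, A. Verma, Y. Shu, B. K. H. Low, and P. Jaillet (2023). Quantum Bayesian optimization. In \emph{Advances in Neural Information Processing Systems 36}. arXiv:2310.05373.

\bibitem[Hikima et al.(2024)]{hikima}
Hikima, Y., K. Murao, S. Takemori, and Y. Umeda (2024). Quantum kernelized bandits. In \emph{Conference on Uncertainty in Artificial Intelligence}, PMLR 244, 1640--1657.

\bibitem[Iwazaki(2026)]{iwazaki}
Iwazaki, S. (2026). Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940.

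\bibitem[Janz et al.(2026)]{janz}
Janz, D., A. Akhavan, and A. B. Tsybakov (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

\bibitem[J\'ez\'equel et al.(2019)]{jezequel}
J\'ez\'equel, R., P. Gaillard, and A. Rudi (2019). Efficient online learning with kernels for adversarial large scale problems. In \emph{Advances in Neural Information Processing Systems 32}.

\bibitem[Liu et al.(2025)]{liu}
Liu, J., C. Liu, T. Rhone, and Y. Wang (2025). Quantum safe-set Bayesian optimization for quality improvement in fuselage assembly. arXiv:2511.22090.

\bibitem[Montanaro(2015)]{montanaro}
Montanaro, A. (2015). Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A} 471, 20150301.

\bibitem[Seeger et al.(2008)]{seeger}
Seeger, M. W., S. M. Kakade, and D. P. Foster (2008). Information consistency of nonparametric Gaussian process methods. \emph{IEEE Transactions on Information Theory} 54(5), 2376--2382.

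\bibitem[Srinivas et al.(2010)]{srinivas}
Srinivas, N., A. Krause, S. M. Kakade, and M. Seeger (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{International Conference on Machine Learning}. arXiv:0912.3995.

\bibitem[Vakili et al.(2021a)]{vakilia}
Vakili, S., N. Bouziani, S. Jalali, A. Bernacchia, and D.-s. Shiu (2021a). Optimal order simple regret for Gaussian process bandits. In \emph{Advances in Neural Information Processing Systems 34}. arXiv:2108.09262.

\bibitem[Vakili et al.(2021b)]{vakilib}
Vakili, S., K. Khezeli, and V. Picheny (2021b). On information gain and regret bounds in Gaussian process bandits. In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:2009.06966.

\bibitem[Wan et al.(2023)]{wan}
Wan, Z., Z. Zhang, T. Li, J. Zhang, and X. Sun (2023). Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In \emph{AAAI Conference on Artificial Intelligence}. arXiv:2205.14988.

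\bibitem[Zhang et al.(2026)]{zhang}
Zhang, R., J. Wu, and G. Lin (2026). Safe quantum stochastic linear bandits. arXiv:2611.29904.
\end{thebibliography}

\end{document}
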